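# SHORT CONVERGENCE PROOFS FOR A CORRECTED CONJUGATE GRADIENT PROJECTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Zhang and Xu stated that their conjugate gradient projection algorithm converges globally, and superlinearly without strict complementarity. Both statements are false as printed, as two examples in one variable show. After correcting one sign and completing the stopping rule, we give a short proof of the global theorem. It assumes independent active gradients, bounded iterates, and bounded, uniformly positive definite matrices. The rate theorem is false with either sign. We prove its full conclusion for the algorithm with a modified Newton step, assuming also the strong second-order condition and a Dennis–Moré condition. The proofs are self-contained and rest on one scalar, the predicted decrease of the projection step.

*Mathematics subject classification:* 90C30, 65K05.
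*Key words:* Constrained optimization, Conjugate gradient projection, Global convergence, Superlinear convergence, Counterexample.

## 1. Introduction

We study the problem

$$\min\{f(x): g_j(x)\le 0,\ j\in I,\ x\in R^n\},\qquad I=\{1,\dots,m\}. \tag{1}$$

The feasible method of Wang, Zhang and Xu [8] tries a quasi-Newton step and, if that step is rejected, searches along a projected gradient direction. Their main results are convergence to KKT points [8, Theorem 2] and a superlinear rate without strict complementarity [8, Theorem 3]. We know of no other analysis of this algorithm. For related feasible methods, fast convergence without strict complementarity was obtained by Facchinei and Lazzari [3] and by Zhou, He and Wang [10]. See also Yang, Li and Qi [9].

The two theorems of [8] cannot be proved exactly as printed. Our results are as follows.

* **Global convergence.** A sign error in Step 4 of [8] can leave the algorithm undefined at a non-KKT point (Example 1). We use the sign that the descent computations of [8] require, and count an impossible step as a stop. The global theorem then holds in full under the assumptions A1–A4 below (Theorem 1).
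* **Rate.** With either sign, the algorithm can converge only linearly while all assumptions of [8] hold (Example 2). We therefore modify its Newton step. For the modified algorithm, A1′ and A2–A6 give superlinear convergence of the whole sequence without strict complementarity (Theorem 2). Without the modification, they give the superlinear estimate at accepted Newton steps (Theorem 3).

The simplification comes from the number $\varphi_k=-\nabla f(x_k)^Td_k^1$, which bounds the KKT residual directly. The Newton and projection directions then never have to be compared, and one observation on strict inequalities handles both the line search and its limit. Two short lemmas replace the eight lemmas and the auxiliary theorem that precede the global theorem in [8]. The same number identifies the active constraints, and convergence of the whole sequence comes out of the rate estimate.

The underlying tools are known. The compactness argument is classical for feasible direction methods [7], and its division into two cases is that of [8, Lemma 8]. Identifying active constraints through an error bound is due to Facchinei, Fischer and Kanzow [2]. The second-order correction comes from Mayne and Polak [5], and its shift into the feasible set from Panier and Tits [6]. Lemma 3 is the usual Newton estimate, as in [4, 8].

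Section 2 describes the algorithms, Sections 3 and 4 treat convergence and its rate, and Section 5 contains the counterexamples.

## 2. Algorithm

Let $X$ be the feasible set, $I(x)=\{j:g_j(x)=0\}$ and $L(x,\lambda)=f(x)+\lambda^Tg(x)$. For $S\subseteq I$, write $g_S=(g_j)_{j\in S}$ and let $A_S(x)$ have the columns $\nabla g_j(x)$, $j\in S$. The vector of ones is $e$. Index sets may be empty, and an empty determinant equals 1. We assume throughout:

**A1.** *The functions $f$ and $g_j$ are $C^1$.*

**A2.** *For every $x\in X$, the matrix $A_{I(x)}(x)$ has full column rank.*

A2 is slightly weaker than its counterpart in [8], which covers all $j$ with $g_j(x)\ge-\epsilon$.

Iteration $k$ uses a point $x_k\in X$, a symmetric positive definite matrix $H_k$, and a set $J_k\supseteq I(x_k)$ for which $A_k=A_{J_k}(x_k)$ has full column rank. Put

$$B_k=(A_k^TH_kA_k)^{-1}A_k^TH_k,\qquad P_k=H_k-H_kA_kB_k,\qquad \lambda_k^1=-B_k\nabla f(x_k).$$

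Define $U_k=(u_{kj})_{j\in J_k}$ and two directions by

$$u_{kj}=\begin{cases}\lambda_{kj}^1,&\lambda_{kj}^1<0,\\ |g_j(x_k)|,&\lambda_{kj}^1\ge0,\end{cases} \tag{2}$$

$$d_k^1=-P_k\nabla f(x_k)+B_k^TU_k,\qquad d_k^2=-P_k\nabla f(x_k)-\|d_k^1\|B_k^Te. \tag{3}$$

The corrected sign is in the second line of (2), where [8] has $-|g_j(x_k)|$.

Let $r_k=\nabla f(x_k)+A_k\lambda_k^1$. Then $P_k\nabla f(x_k)=H_kr_k$, $A_k^TP_k=0$, and $B_kA_k$ is the identity. Hence $\nabla f(x_k)^TP_k\nabla f(x_k)=r_k^TH_kr_k$, and

$$\varphi_k:=-\nabla f(x_k)^Td_k^1=r_k^TH_kr_k+\sum_{\lambda_{kj}^1<0}(\lambda_{kj}^1)^2+\sum_{\lambda_{kj}^1\ge0}\lambda_{kj}^1|g_j(x_k)|\ \ge0. \tag{4}$$

For $S\subseteq J_k$, the *Newton pair* $(d_k^0,\lambda_k)$ is the unique solution of

$$H_k^{-1}d_k^0+\nabla f(x_k)+A_S\lambda_k=0,\qquad g_S(x_k)+A_S^Td_k^0=0, \tag{5}$$

where $A_S=A_S(x_k)$. Its *correction* is

$$c_k=-H_kA_S(A_S^TH_kA_S)^{-1}\big(g_S(x_k+d_k^0)+\|d_k^0\|^{5/2}e\big). \tag{6}$$

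For $S=J_k$, solving (5) gives formulas (3) and (4) of [8]. Also, (5) implies $\nabla f(x_k)^Td_k^0-\lambda_k^Tg_S(x_k)=-(d_k^0)^TH_k^{-1}d_k^0$, so the decrease required in (7) below is the one required in [8].

Algorithm A is the method of [8] with the sign (2). Algorithm B differs from it only in Steps 2 and 3.

**Algorithms A and B:**

**Step 0.** Choose $0<\alpha<\frac12<\theta<1$, $\beta,\eta\in(0,1)$, $\epsilon,\delta>0$, $x_0\in X$ and $H_0$. Put $\epsilon_{-1}=\epsilon$ and $k=0$.

**Step 1.** Find the first $\tau$ among $\epsilon_{k-1},\epsilon_{k-1}/2,\dots$ for which $J=\{j:g_j(x_k)>-\tau\}$ satisfies $\det(A_J(x_k)^TA_J(x_k))>\tau$. Put $\epsilon_k=\tau$ and $J_k=J$.

**Step 2.** Solve (5) with $S=S_k$, where

$$S_k=J_k\ \text{ in A},\qquad S_k=\{j\in J_k:g_j(x_k)^4\le\varphi_k\}\ \text{ in B}.$$

Stop if $d_k^0=0$ and $\lambda_k\ge0$.

**Step 3.** Put $y_k=x_k+d_k^0$ in A, and $y_k=x_k+d_k^0+c_k$ in B. The step *succeeds* if

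$$\lambda_k\ge-\eta\|d_k^0\|e,\qquad y_k\in X,\qquad f(y_k)\le f(x_k)-\alpha(d_k^0)^TH_k^{-1}d_k^0. \tag{7}$$

In A, success also requires $\|d_k^0\|\le\delta$, and each success halves $\delta$. On success, put $x_{k+1}=y_k$ and go to Step 7.

**Step 4.** Form the directions (3).

**Step 5.** Put $d_k=(1-\rho_k)d_k^1+\rho_kd_k^2$, with the largest $\rho_k\in(0,1]$ for which $\nabla f(x_k)^Td_k\le-\theta\varphi_k$.

**Step 6.** Put $x_{k+1}=x_k+t_kd_k$, where $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

$$f(x_k+td_k)\le f(x_k)-\alpha t\varphi_k,\qquad x_k+td_k\in X. \tag{8}$$

**Step 7.** Choose a symmetric positive definite $H_{k+1}$, increase $k$ and return to Step 1.

The test in Step 2 can miss a KKT point when $S_k$ contains an inactive constraint. We therefore also say that the algorithm *stops* if $\rho_k$ or $t_k$ does not exist. Theorem 1 shows that this happens only at KKT points.

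Algorithm B still needs only one factorization per iteration. If $J_k$ is ordered by increasing $|g_j(x_k)|$, then $S_k$ is an initial segment, and its Cholesky factor is a leading block of that of $A_k^TH_kA_k$.

**Lemma 1.** *Step 1 is finite. If $\{x_k\}$ is bounded, then $\inf_k\epsilon_k>0$. In that case $I(\bar x)\subseteq J_k$ eventually along any subsequence with $x_k\to\bar x$.*

*Proof.* It suffices to show that on a compact subset of $X$ the determinant test holds for all $\tau$ below some $\tau_0>0$, since then $\epsilon_k\ge\min\{\epsilon,\tau_0/2\}$. Otherwise the test fails along a sequence of points tending to some $x\in X$, with $\tau\to0$ and a fixed set $J$. Then $J\subseteq I(x)$ and $\det(A_J(x)^TA_J(x))=0$, contrary to A2. ∎

## 3. Convergence

From now on we also make the following assumptions of [8].

**A3.** *The eigenvalues of all $H_k$ lie in a fixed interval $[a,b]$ with $a>0$.*

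**A4.** *The iterates are bounded.*

Define $\mu_k\in R^m$ by $\mu_{kj}=\max\{\lambda_{kj}^1,0\}$ for $j\in J_k$, and $\mu_{kj}=0$ otherwise.

**Lemma 2.** *The quantities $B_k,\lambda_k,\mu_k,d_k^1,d_k^2,\varphi_k$ are bounded, and there is a constant $C$ such that*

$$\|\nabla_xL(x_k,\mu_k)\|\le C\sqrt{\varphi_k},\qquad 0\le-\mu_k^Tg(x_k)\le\varphi_k. \tag{9}$$

*Proof.* The matrices $A_k^TA_k$ are bounded, and their determinants stay away from zero by Lemma 1. By A3, the matrices $A_k^TH_kA_k$ and their principal submatrices therefore have bounded inverses. This gives the first assertion. The bounds (9) follow from (4), because

$$\nabla_xL(x_k,\mu_k)=r_k-\sum_{\lambda_{kj}^1<0}\lambda_{kj}^1\nabla g_j(x_k).\qquad∎$$

**Theorem 1.** *Under A1–A4, each of Algorithms A and B can stop only at a KKT point of (1). If it does not stop, every cluster point of $\{x_k\}$ is a KKT point.*

*Proof.* Since $A_k^Td_k^1=U_k$ and $A_k^Td_k^2=-\|d_k^1\|e$, Step 5 gives

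$$\nabla f(x_k)^Td_k\le-\theta\varphi_k,\qquad \nabla g_j(x_k)^Td_k\le|g_j(x_k)|-\rho_k\|d_k^1\|\quad(j\in J_k). \tag{10}$$

We use the following observation twice. Suppose that $x\in X$, $\varphi>0$, $\nabla f(x)^Td\le-\theta\varphi$, and $\nabla g_j(x)^Td<0$ for $j\in I(x)$. As $\alpha<\theta$, all small $t>0$ satisfy

$$f(x+td)<f(x)-\alpha t\varphi,\qquad g_j(x+td)<0\quad(j\in I). \tag{11}$$

*Stops.* A stop in Step 2 gives a KKT point by (5). If $x_k$ is not a KKT point, then $\varphi_k>0$ by (9), so $d_k^1\ne0$. The condition of Step 5 is closed and holds for small $\rho>0$, so $\rho_k$ exists. By (10) and (11), so does $t_k$.

*Cluster points.* The sequence $f(x_k)$ is nonincreasing and bounded, so $f(x_k)-f(x_{k+1})\to0$. Let $\bar x$ be a cluster point. Pass to a subsequence with $x_k\to\bar x$ on which $J_k$, $S_k=S$ and the outcome of Step 3 are fixed. We may assume that the bounded quantities below converge, and we mark their limits by bars.

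If Step 3 succeeds, (7) and A3 give $d_k^0\to0$ and $\bar\lambda\ge0$. In the limit, (5) becomes $\nabla f(\bar x)+A_S(\bar x)\bar\lambda=0$ and $g_S(\bar x)=0$. So $\bar x$ is a KKT point.

If Step 3 fails, it suffices by (9) to show $\bar\varphi=0$. Suppose $\bar\varphi>0$. Then $\bar d^1\ne0$. Also $\bar\rho>0$, because maximality forces

$$\rho_k=1\quad\text{or}\quad\rho_k\nabla f(x_k)^T(d_k^2-d_k^1)=(1-\theta)\varphi_k.$$

By Lemma 1 and the limit of (10), the observation applies to $(\bar x,\bar d,\bar\varphi)$. Fix $t=\beta^i$ satisfying (11) there. These inequalities are strict, so they eventually hold at $(x_k,d_k,\varphi_k)$ with the same $t$. Hence $t_k\ge t$ and

$$f(x_k)-f(x_{k+1})\ge\alpha t\varphi_k\to\alpha t\bar\varphi>0,$$

a contradiction. ∎

## 4. The Rate of Convergence

Let $x^*$ be a cluster point of an infinite run, and let $\lambda^*\in R^m$ be its KKT multiplier. Write

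$$I^*=I(x^*),\qquad W=\nabla_{xx}^2L(x^*,\lambda^*),\qquad z_k=x_k-x^*.$$

In this section we assume in addition:

**A1′.** *The functions $f$ and $g_j$ are $C^2$.*

**A5.** *$v^TWv>0$ for every $v\ne0$ such that $\nabla g_j(x^*)^Tv=0$ whenever $\lambda_j^*>0$.*

**A6.** $\|(H_k^{-1}-W)d_k^0\|=o(\|d_k^0\|)$.

A6 is a condition of Dennis–Moré type [1]. It is printed in [8] with $H_k$, but is used there with $H_k^{-1}$, as (5) requires. Our counterexamples satisfy both versions. Throughout, $o(a_k)$ denotes a term of norm at most $\omega_ka_k$ with $\omega_k\to0$.

**Lemma 3.** *Along any subsequence with $x_k\to x^*$ and $S_k=I^*$,*

$$\|z_k+d_k^0\|+\|\lambda_k-\lambda^*_{I^*}\|=o(\|z_k\|). \tag{12}$$

*Proof.* Put $A=A_{I^*}(x_k)$. Taylor's formula gives $\nabla f(x_k)+A\lambda_{I^*}^*=Wz_k+o(\|z_k\|)$ and $g_{I^*}(x_k)=A^Tz_k+o(\|z_k\|)$. Substituting in (5) and using A6,

$$\begin{pmatrix}W&A\\A^T&0\end{pmatrix}\begin{pmatrix}z_k+d_k^0\\ \lambda_k-\lambda^*_{I^*}\end{pmatrix}=o(\|z_k\|+\|d_k^0\|).$$

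The matrix has a nonsingular limit. Indeed, a null vector $(v,w)$ of the limit satisfies $A_{I^*}(x^*)^Tv=0$ and hence $v^TWv=0$. So $v=0$ by A5, and then $w=0$ by A2. Thus the left side of (12) is $o(\|z_k\|+\|d_k^0\|)$. Now use $\|d_k^0\|\le\|z_k\|+\|z_k+d_k^0\|$ and absorb the last term on the left. ∎

**Lemma 4.** *Along any subsequence with $x_k\to x^*$, we have $\varphi_k\to0$ and $\|z_k\|^2=O(\varphi_k)$. In Algorithm B, eventually $S_k=I^*$ along this subsequence.*

*Proof.* Eventually $I^*\subseteq J_k$, so $\nabla f(x_k)+A_k\lambda^*_{J_k}\to0$. Multiplying by $B_k$ gives $\lambda_k^1-\lambda^*_{J_k}\to0$. Hence $\mu_k\to\lambda^*$, $r_k\to0$ and, by (4), $\varphi_k\to0$.

Since $\mu_k\to\lambda^*$ and $\nabla g_j(x_k)^Tz_k=g_j(x_k)-g_j(x^*)+O(\|z_k\|^2)$,

$$z_k^T\nabla_xL(x_k,\mu_k)=z_k^TWz_k+(\mu_k-\lambda^*)^T\big(g(x_k)-g(x^*)\big)+o(\|z_k\|^2).$$

Using (9), $\mu_k^Tg(x^*)\le0$ and $(\lambda^*)^Tg(x^*)=0$, we obtain

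$$z_k^TWz_k+\sum_j\lambda_j^*|g_j(x_k)|\le\varphi_k+C\sqrt{\varphi_k}\,\|z_k\|+o(\|z_k\|^2). \tag{13}$$

Suppose $\|z_k\|^2=O(\varphi_k)$ fails. Then on a further subsequence $z_k\ne0$, $\varphi_k=o(\|z_k\|^2)$ and $z_k/\|z_k\|\to v\neq0$. The right side of (13) is then $o(\|z_k\|^2)$. Dividing (13) by $\|z_k\|$ gives $\nabla g_j(x^*)^Tv=0$ whenever $\lambda_j^*>0$. Dividing it by $\|z_k\|^2$ gives $v^TWv\le0$. This contradicts A5.

For $j\in I^*$ we now have $g_j(x_k)^4=O(\|z_k\|^4)=O(\varphi_k^2)$, which is eventually at most $\varphi_k$. For $j\notin I^*$, the number $g_j(x_k)^4$ has a positive limit and eventually exceeds $\varphi_k$. ∎

**Theorem 2.** *Let Algorithm B generate an infinite sequence with a cluster point $x^*$, and assume A1′ and A2–A6. Then $x_k\to x^*$, Step 3 succeeds for all large $k$, and*

$$\|x_{k+1}-x^*\|=o(\|x_k-x^*\|).$$

*Strict complementarity is not required.*

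*Proof.* Take any subsequence with $x_k\to x^*$, and write $d=d_k^0$. By Lemmas 3 and 4, eventually $S_k=I^*$ and

$$z_k=-d+o(\|d\|),\qquad\lambda_k=\lambda^*_{I^*}+o(\|d\|),\qquad d\to0.$$

Since $\lambda^*\ge0$, the first test in (7) eventually holds.

By (5), $g_{I^*}(x_k+d)=O(\|d\|^2)$, so $c_k=O(\|d\|^2)$ and $y_k-x^*=o(\|d\|)$. By (6),

$$g_{I^*}(y_k)=g_{I^*}(x_k+d)+A_{I^*}(x_k)^Tc_k+O(\|d\|^3)=-\|d\|^{5/2}e+O(\|d\|^3).$$

The other constraints are negative near $x^*$, so the second test eventually holds.

The last display also gives $(\lambda^*)^Tg(y_k)=o(\|d\|^2)$. Expand $L(\cdot,\lambda^*)$ at its stationary point $x^*$ and use A6:

$$f(y_k)=L(y_k,\lambda^*)+o(\|d\|^2)=f(x^*)+o(\|d\|^2),$$

$$f(x_k)\ge L(x_k,\lambda^*)=f(x^*)+\tfrac12d^TH_k^{-1}d+o(\|d\|^2).$$

As $\alpha<\frac12$ and $d^TH_k^{-1}d\ge\|d\|^2/b$, the third test eventually holds too.

Thus, along every subsequence tending to $x^*$, Step 3 eventually succeeds and $z_{k+1}=o(\|z_k\|)$. Consequently there are $\sigma>0$ and $k_0$ such that

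$$k\ge k_0,\ \|z_k\|\le\sigma\quad\Longrightarrow\quad\|z_{k+1}\|\le\tfrac12\|z_k\|,$$

for otherwise the violations would contain a subsequence tending to $x^*$. Since $x^*$ is a cluster point, some $k\ge k_0$ has $\|z_k\|\le\sigma$. The whole sequence therefore converges to $x^*$, and the conclusions above apply to it. ∎

For the unmodified Newton step, the following part of [8, Theorem 3] survives.

**Theorem 3.** *For Algorithm A under A1′ and A2–A6, the estimate $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$ holds along every subsequence on which $x_k\to x^*$ and Step 3 succeeds.*

*Proof.* Each success halves $\delta$, so $d_k^0\to0$ along the subsequence. By (5), $g_{J_k}(x_k)\to0$, and so eventually $J_k\subseteq I^*$. Lemma 1 gives equality, and Lemma 3 applies. ∎

## 5. Test Examples

Both examples have $n=m=1$ and are computed exactly. We take $\epsilon=\frac14$, $\theta=\frac34$ and $H_k=1$, with any admissible $\alpha,\beta,\eta,\delta$. In both, $W=1$ and $g'\ne0$ wherever $g\ge-\epsilon$. So A2 holds in the form used in [8], and A3, A5 and both versions of A6 hold. Strict complementarity holds as well.

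On the intervals considered, Step 1 gives $\epsilon_k=\frac14$ and $J_k=\{1\}$. Hence $P_k=0$ and $B_k=1/g'(x_k)$, and the directions do not depend on $H_k$. Any other update with $H_k\to1$ gives the same counterexamples. We write $x=x_k$.

**Example 1 (a curved active constraint).** Let

$$f(x)=-x,\qquad g(x)=\tfrac12(x^2-1),\qquad x^*=\lambda^*=1,\qquad x_0\in(\tfrac34,1).$$

For $x\in(\frac34,1)$ put $p=(1-x^2)/(2x)>0$. Then $d_k^0=p$ and $g(x+p)=p^2/2>0$, so Step 3 fails. Also $\lambda_k^1=1/x>0$.

With the sign printed in [8], $d_k^1=-p$ and $d_k^2=-p/x$. Every convex combination $d$ of these satisfies $f'(x)d\ge p>\theta f'(x)d_k^1$. So Step 5 is undefined at the non-KKT point $x_0$, and [8, Theorem 2] fails as printed.

With the sign (2), $d_k^1=p$ and $d_k^2=-p/x$, so $d_k=\frac34p$. The step $t=1$ satisfies (8), and

$$1-x_{k+1}=\frac{5x_k-3}{8x_k}\,(1-x_k).$$

The factor lies in $(\frac18,\frac14)$ and tends to $\frac14$. Thus Algorithm A converges only linearly.

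**Example 2 (an inactive constraint in the working set).** Let

$$f(x)=\tfrac12x^2,\qquad g(x)=2x-\tfrac18,\qquad x^*=\lambda^*=0,\qquad x_0\in(0,\tfrac1{16}).$$

For $x\in(0,\frac1{16})$, the trial point $x+d_k^0=\frac1{16}$ increases $f$, so Step 3 fails. Here $\lambda_k^1=-x/2<0$, so the second line of (2) is never used. We find $d_k^1=-x/4$, $d_k^2=-x/8$, $\rho_k=\frac12$ and $\varphi_k=x^2/4$. The step $t=1$ is feasible and decreases $f$ by $87x^2/512>\alpha\varphi_k$. Hence

$$x_{k+1}=\tfrac{13}{16}\,x_k\qquad\text{for all }k.$$

So [8, Theorem 3] is false with either sign.

The examples correspond to two gaps in the proof of [8, Lemma 10]. That proof does not check the feasibility and descent tests of Step 3, and it assumes $g_{J_k}(x^*)=0$. Algorithm B closes the first gap with $c_k$ and the second with $S_k$.
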